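# Instance-Optimal Regret in Nonparametric Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Lai–Robbins, Burnetas–Katehakis and Graves–Lai limit the logarithmic regret constant of consistent policies in every bandit model. Matching policies are known for particular reward classes and for models with regular likelihood ratios. We study when the bound can be attained in an arbitrary model with finitely many actions, assuming only that the gaps can be estimated. We first characterize all attainable regret constants by a condition on fixed-sample tests. We then build such tests from the unbalanced Wasserstein divergence. They yield a single policy that attains the Graves–Lai constant computed from the weak closure of the alternatives, with no density or complexity assumption on the model. In particular, the Burnetas–Katehakis bound is attained for log-concave rewards. In linear bandits with an intercept and completely unknown noise, one policy matches the optimal constant for known noise at every noise law satisfying a continuity condition. Finally, we give a topological criterion for attainability, and a model with bounded densities in which the bound is identically zero but cannot be approached.

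## 1 Introduction

A bandit policy is consistent if its regret grows more slowly than any power of the horizon $T$ on every instance of the model. Consistency forces exploration. On an instance $M$, the regret is at least $(c(M)-o(1))\log T$, where $c(M)$ is the value of an allocation problem with Kullback–Leibler (KL) constraints [1, 2, 3]. This lower bound needs no assumption on the model, and it is the usual benchmark for instance optimality.

Matching upper bounds are much less general. One approach uses likelihood ratios, which requires densities and control of the size of the model. Another measures the KL divergence from the empirical distribution to the alternatives, which requires the alternatives to put atoms on the observed points. Neither applies directly to many natural models. For example, an empirical distribution with two atoms has infinite divergence from every log-concave law. If rewards equal an unknown mean plus noise from an arbitrary unknown law, the model has no dominating measure.

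This paper determines when the lower bound is attainable in a general model. We show that a family of regret constants is attainable exactly when suitable fixed-sample tests exist (Theorem 1). We construct such tests by replacing KL with its infimal convolution with the Wasserstein distance. This gives, in every model, a policy that attains the lower bound computed from the closure of the alternatives (Theorem 2). We also give a criterion in terms of closed sets and KL divergences alone. It is sufficient in every model, and necessary up to an arbitrarily small factor in all models with $L^p$ densities, $p>1$ (Theorem 3).

The closest earlier results concern instance-optimal learning in structured models. Graves and Lai [3] treat compact parametric families with regular densities. Later algorithms cover structured means with a known reward family [4, 5] and convex structure with finitely supported rewards [6]. Dong and Ma [7] and Wagenmaker and Foster [8] allow general observations, under regularity and covering conditions on the likelihoods. The latter also obtain finite-time bounds, which we do not. For unstructured nonparametric bandits, optimal policies exist for bounded rewards [9] and moment classes [10], and Baudry, Suzuki and Honda [11] give sufficient conditions that are verified class by class. Subsampling is optimal for several exponential families at once [12]. To our knowledge, no general upper bound was available for undominated models.

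Our methods draw on hypothesis testing. Zeitouni and Gutman [13] smooth KL over weak neighborhoods, and Dembo and Peres [14] characterize testability by countable unions of closed sets. Theorem 3 is a regret analogue of their criterion. Minimizing evidence over a composite null follows universal inference [15], and accumulating evidence from adaptively chosen experiments goes back to Chernoff [16].

Section 2 defines the problem, and Section 3 reformulates it in terms of tests. Section 4 gives the policy and the main theorems. Section 5 applies them, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Bandit Models and the Graves–Lai Bound

Observations lie in a compact metric space $\mathcal Y$ of diameter at most one. Every Polish space embeds in such a space, and for real rewards we take $\mathcal Y=[-\infty,\infty]$. Let $\mathcal P$ be the compact space of probability laws on $\mathcal Y$ with the weak topology. This topology is metrized by the 1-Wasserstein distance $\mathrm W$.

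An *instance* is a tuple $M=(M_1,\dots,M_K)\in\mathcal P^K$. Playing action $b$ returns an independent draw from $M_b$. A *model* is an arbitrary set $\mathcal M\subseteq\mathcal P^K$, together with gaps $\Delta_b(M)\in[0,\infty)$ such that $\min_b\Delta_b(M)=0$. An observation may contain side information or a whole trajectory. If a policy plays $b$ a total of $N_b(T)$ times in $T$ rounds, its regret is
$$R_T(M)=\sum_b\Delta_b(M)\,\mathbb E_MN_b(T).$$
It is *consistent* if $R_T(M)=o(T^\alpha)$ for all $M\in\mathcal M$ and $\alpha>0$. We make one standing assumption.

**Assumption 1.** There are nonnegative estimators $\hat\Delta^{(j)}$, using $j$ observations of each action, that converge in probability to $\Delta(M)$ for every $M\in\mathcal M$.

By the law of large numbers, this holds whenever the gaps are differences of expected observed rewards.

Let $\mathcal B_a=\{M'\in\mathcal M:\Delta_a(M')>0\}$. Given an action $a$, we say that an allocation $\eta=(\eta_b)_{b\ne a}\ge0$ *separates* $M$ from a set $B\subseteq\mathcal P^K$ if
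$$\sum_{b\ne a}\eta_b\,\mathrm{KL}(M_b\|M'_b)\ge1\quad\text{for all }M'\in B\text{ with }M'_a=M_a,\tag{1}$$
where $0\cdot\infty=0$. If $M$ has a unique optimal action $a$, its Graves–Lai constant is
$$c(M)=\inf\Big\{\sum_{b\ne a}\eta_b\Delta_b(M):\ \eta\text{ separates }M\text{ from }\mathcal B_a\Big\}.\tag{2}$$
Define $\bar c(M)$ in the same way, with $\mathcal B_a$ replaced by its closure $\overline{\mathcal B}_a$ in $\mathcal P^K$.

The change-of-measure inequality of [17] implies that, for every policy and all $M,M'\in\mathcal P^K$,
$$\sum_b\mathbb E_MN_b(T)\,\mathrm{KL}(M_b\|M'_b)\ \ge\ \frac{\mathbb E_MN_a(T)}{T}\log\frac{T}{\mathbb E_{M'}N_a(T)}-\log2.\tag{3}$$
It gives the classical bound $\liminf_TR_T(M)/\log T\ge c(M)$ for consistent policies.

A *profile* is a function $r:\mathcal M\to[0,\infty]$ that is infinite on instances with several optimal actions. We extend $c$ and $\bar c$ to profiles in this way. A profile is *attainable* if one consistent policy satisfies
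$$\limsup_{T\to\infty}\frac{R_T(M)}{\log T}\le r(M)\quad\text{for all }M\in\mathcal M.$$
Thus only consistency is required at ties. We ask which profiles are attainable, and in particular whether $c$ is.

### 2.2 Unbalanced Wasserstein Divergence

For $\rho>0$, let
$$\mathrm{UW}_\rho(P\|Q)=\inf_{R\in\mathcal P}\big\{\rho\,\mathrm W(P,R)+\mathrm{KL}(R\|Q)\big\}.\tag{4}$$
Up to scaling, this is the unbalanced Wasserstein distance used for outlier-robust optimization in [18, 19]. The divergence and its dual form were studied by Dupuis and Mao [20]. The transport term lets an empirical distribution move onto the support of $Q$ before the KL cost is charged.

**Lemma 1.**

1. $\mathrm{UW}_\rho(P\|Q)$ lies in $[0,\rho]$ and is $\rho$-Lipschitz in $P$ with respect to $\mathrm W$.
2. If $\rho_i\to\infty$ and $Q_i\to Q$, then $\liminf_i\mathrm{UW}_{\rho_i}(P\|Q_i)\ge\mathrm{KL}(P\|Q)$.
3. For all $\rho,\gamma>0$ there is a finite $V(\rho,\gamma)$ such that, for every $Q$ and $n$, the empirical distribution $\hat Q_n$ of $n$ independent draws from $Q$ satisfies
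$$\mathbb E\exp\big(n\,\mathrm{UW}_\rho(\hat Q_n\|Q)\big)\le V(\rho,\gamma)\,e^{\gamma n}.$$

The constant $V$ depends on the observation space but not on the model. This is why we need no bound on the size of $\mathcal M$.

## 3 Static Reformulation

A *certificate for action $a$* is a triple $\chi=(a,n,f)$. Here $n\in\mathbb N_0^K$, and the score $f$ is a bounded measurable function of $n_b$ observations from each action $b$. *Running* $\chi$ means drawing these observations afresh and evaluating $f$. Its *gain* and *price* at $M$ are
$$g_\chi(M)=\mathbb E_Mf,\qquad p_\chi(M)=\frac{\sum_bn_b\Delta_b(M)}{g_\chi(M)},$$
with $p_\chi(M)=\infty$ if $g_\chi(M)<1$. The price is the regret paid per unit of evidence that $a$ is optimal.

A sequence $\mathcal C_1,\mathcal C_2,\dots$ of finite sets of certificates *supports* a profile $r$ if the following two conditions hold at every $M\in\mathcal M$.

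- **Validity.** Fix $s\in(0,1)$, or $s=1$ if $r(M)<\infty$. For all sufficiently large $j$, every $(a,n,f)\in\mathcal C_j$ with $\Delta_a(M)>0$ satisfies $\mathbb E_Me^{sf}\le1$.
- **Efficiency.** $\limsup_j\min_{\chi\in\mathcal C_j}p_\chi(M)\le r(M)$.

By Jensen's inequality, validity for $s=1$ implies validity for $s<1$. Neither condition involves adaptive sampling or a rate of convergence.

**Proposition 1.** Every attainable profile is supported by some sequence $(\mathcal C_j)$.

We next construct certificates explicitly. Fix an action $a$ and a closed set $B\subseteq\mathcal P^K$. Choose a positive rational vector $\eta\in\mathbb Q^K$, a rational $\varepsilon>0$, and positive integers $\rho$ and $m$ such that $n=m\eta$ is integral. Define
$$\Phi(P)=\min\Big\{1,\ \inf_{M'\in B}\sum_{b=1}^K\eta_b\,\mathrm{UW}_\rho(P_b\|M'_b)\Big\},\tag{5}$$
$$f=m\,\Phi(\hat M)-\varepsilon m-K\log V\big(\rho,\varepsilon/\|\eta\|_1\big),\tag{6}$$
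where $\hat M_b$ is the empirical distribution of the $n_b$ observations of action $b$. Let $\mathcal U(a,B)$ be the countable set of all such certificates.

**Proposition 2.** Every certificate in $\mathcal U(a,B)$ has a gain that is continuous on $\mathcal P^K$, and satisfies $\mathbb E_{M'}e^f\le1$ for all $M'\in B$.

Suppose moreover that $\eta$ separates $M\in\mathcal P^K$ from $B$. For any positive weights $(w_b)_{b\ne a}$ and any $\zeta>\sum_{b\ne a}w_b\eta_b$, some $\chi=(a,n,f)\in\mathcal U(a,B)$ satisfies
$$g_\chi(M)>1\qquad\text{and}\qquad\sum_{b\ne a}w_bn_b<\zeta\,g_\chi(M).\tag{7}$$

## 4 Algorithm

### 4.1 Algorithm Design

The policy takes a sequence $(\mathcal C_j)$ as input. It keeps an evidence total $S_a$ for each action and explores in phases.

Let $H_j\ge\max\{j,K,|\mathcal C_j|\}$ be nondecreasing integers that also bound $\|n\|_1$ and $\|f\|_\infty$ for all certificates in $\mathcal C_j$. The *level* of phase $i$ is the largest $j$ with $H_j^{48}\le i$, or $1$ if there is none. A phase of level $j$ has three steps, where $H=H_j$.

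1. Run every $\chi\in\mathcal C_j$ a total of $H^8$ times. Let $\hat g_\chi$ be its average score.
2. Let $\hat\Delta$ be the coordinatewise median of $2H+1$ independent copies of $\hat\Delta^{(j)}$. Cast one vote for a minimizer of $\hat\Delta$.
3. Among the certificates with $\hat g_\chi\ge1/2$, choose $\chi=(a,n,f)$ minimizing $\sum_{b\ne a}n_b\hat\Delta_b/\hat g_\chi$. Run it $H^{11}$ times and add the scores to $S_a$. Skip this step if no certificate qualifies.

Put $\beta(t)=\log(t+2)+2\log\log(t+2)$.

> **Algorithm 1: Certify, then play.**
> Set $S_a=0$ for all $a$. At each time $t$ at which no phase is in progress:
> 1. If $S_a\ge\beta(t)$ for some $a$, play such an action.
> 2. Otherwise, if at most $\log^2t$ phases have been run, start the next phase.
> 3. Otherwise, play an action with the most votes.

The third rule ensures consistency at instances where no action can be certified, such as ties.

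### 4.2 Regret Analysis

**Theorem 1.** A profile $r$ is attainable if and only if some sequence $(\mathcal C_j)$ supports it. Algorithm 1 attains $r$ with any such sequence.

Combining this with the certificates (6) gives our general upper bound.

**Theorem 2.** Let $\mathcal C_j$ consist of the first $j$ elements of an enumeration of $\bigcup_a\mathcal U(a,\overline{\mathcal B}_a)$. Then Algorithm 1 has regret $O(\log^{5/2}T)$ at every $M\in\mathcal M$. If $M$ has a unique optimal action, then
$$c(M)\le\liminf_{T\to\infty}\frac{R_T(M)}{\log T}\le\limsup_{T\to\infty}\frac{R_T(M)}{\log T}\le\bar c(M).$$

The policy is therefore instance-optimal wherever closing the alternatives leaves the value of (2) unchanged. If $\mathcal M$ is compact and the gaps are continuous, the closure adds only instances in which $a$ is tied with another action.

When the closure is too large, it can be replaced by a countable union of closed sets. For each $a$, choose closed sets $B_{a,1}\subseteq B_{a,2}\subseteq\cdots$ whose union contains $\mathcal B_a$. A *cell* is a triple $(a,A,w)$ with the following properties:

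- $A\subseteq\mathcal P^K$ is closed, and $w_b>0$ for $b\ne a$.
- Every $M\in A$ is separated from $\bigcup_jB_{a,j}$ by some $\eta$ with $\sum_{b\ne a}w_b\eta_b\le1$.

We call $r$ *covered* if there are such sets $B_{a,j}$ and countably many cells such that, whenever $r(M)<\infty$,
$$\inf\Big\{\max_{b\ne a}\frac{\Delta_b(M)}{w_b}:\ (a,A,w)\text{ is one of the cells},\ M\in A,\ \Delta_a(M)=0\Big\}\le r(M).\tag{8}$$

The converse below needs one further assumption.

**Assumption 2.** The laws occurring in $\mathcal M$ have densities with respect to one probability measure, and these densities form a countable union of uniformly integrable families.

It suffices that each density lie in $L^p$ for some $p>1$, which may depend on the density.

**Theorem 3.** Every covered profile is attainable. Conversely, if Assumption 2 holds and $r$ is attainable, then $(1+\varepsilon)r$ is covered for every $\varepsilon>0$.

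## 5 Applications

### 5.1 Unstructured Nonparametric Bandits

Let $\mathcal D$ be a class of laws on $\mathbb R$ with finite means $\mu(\nu)$. Take $\mathcal M=\mathcal D^K$, with gaps given by the means. Define
$$\mathcal K(\nu,x)=\inf\{\mathrm{KL}(\nu\|\nu'):\nu'\in\mathcal D,\ \mu(\nu')>x\},$$
and let $\bar{\mathcal K}$ be the same infimum under the constraint $\mu(\nu')\ge x$. If $\mu^*$ is the optimal mean, then (2) is the Burnetas–Katehakis constant $\sum_{b\ne a}\Delta_b/\mathcal K(M_b,\mu^*)$.

Call $\mathcal D$ *closed* if, whenever $\nu_i\in\mathcal D$ converge weakly on $[-\infty,\infty]$ to a law $\nu$ with $\nu(\mathbb R)>0$, we have $\nu\in\mathcal D$ and $\mu(\nu_i)\to\mu(\nu)$. The following classes are closed:

- every weakly closed class on $[0,1]$, such as the unimodal laws or the symmetric laws;
- the laws whose $p$-th absolute central moment is at most a given constant, for $p>1$;
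- the $\sigma$-sub-Gaussian laws with arbitrary means;
- all log-concave laws on $\mathbb R$, including point masses.

**Corollary 1.** If $\mathcal D$ is closed, one consistent policy satisfies
$$\limsup_{T\to\infty}\frac{R_T(M)}{\log T}\le\sum_{b\ne a}\frac{\Delta_b(M)}{\bar{\mathcal K}(M_b,\mu^*)}$$
at every instance with a unique optimal action $a$. The right-hand side equals $c(M)$ in each of the following cases:

1. $\mu^*$ lies outside a countable set determined by the suboptimal laws.
2. $\mathcal D$ is convex and contains a law with mean greater than $\mu^*$.
3. $\mathcal D$ is the class of log-concave laws.

### 5.2 Linear Bandits with Unknown Noise

Let $\Theta\subseteq\mathbb R^K$ be a linear subspace containing the all-ones vector. Action $b$ returns $\theta_b$ plus noise with law $F$. Both $\theta\in\Theta$ and $F$ are unknown, and $F$ ranges over *all* laws on $\mathbb R$. The gaps are $\Delta_b=\max_{b'}\theta_{b'}-\theta_b$.

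Write $F_u$ for the translate of $F$ by $u$, and put $\kappa_F(u)=\mathrm{KL}(F\|F_u)$. For a learner who knows $F$, the constant (2) is
$$c_F(\theta)=\inf\Big\{\sum_{b\ne a}\eta_b\Delta_b:\ \sum_{b\ne a}\eta_b\kappa_F(u_b)\ge1\ \text{ for all }u\in\Theta\text{ with }u_a=0,\ \max_{b\ne a}(u_b-\Delta_b)>0\Big\}.$$

**Corollary 2.** There is one policy that is consistent for all $(\theta,F)$ and satisfies
$$\lim_{T\to\infty}\frac{R_T}{\log T}=c_F(\theta)$$
whenever the optimal action is unique and $\kappa_F:\mathbb R\setminus\{0\}\to[0,\infty]$ is continuous.

Knowing the noise law thus gives no advantage in the leading term, as in Stone's adaptive estimation of location [21]. For $\Theta=\mathbb R^K$, the same policy attains all of the following constants without knowing the family or the scale.

| Noise with scale $\sigma$ | Contribution of an action with gap $\Delta$ |
|---|---|
| Gaussian | $2\sigma^2/\Delta$ |
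| Laplace | $\Delta/(\Delta/\sigma+e^{-\Delta/\sigma}-1)$ |
| Cauchy | $\Delta/\log(1+\Delta^2/(4\sigma^2))$ |

### 5.3 A Model in Which the Bound Is Not Attainable

The closure in Theorem 2 cannot be omitted, even when $c$ is constant. Let $K=2$, with gaps given by the means. Action 1 is uniform on $[0,1]$. Action 2 has a density $h\le40$ on $[0,1]$, of one of two kinds:

- its mean is below $1/2$, and $h>0$ almost everywhere;
- its mean is above $1/2$, and $h$ vanishes on a set of positive measure.

**Proposition 3.** In this model, $c\equiv0$. Nevertheless, every consistent policy has an instance with $\liminf_TR_T/\log T\ge1/30$.

## 6 Conclusion

We characterized the attainable logarithmic regret constants of bandit models with finitely many actions and estimable gaps. Tests based on the unbalanced Wasserstein divergence attain the Graves–Lai constant of the closed alternatives in every such model. This yields exact optimality for log-concave rewards and for linear bandits with unknown noise.

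The guarantees are asymptotic, and evaluating (5) may be computationally hard. Efficient versions with useful finite-time bounds remain open, as does the optimal constant at instances with several optimal actions.

## Appendix

### A.1 Proof of Lemma 1

The first claim follows by taking $R=Q$ in (4) and using the triangle inequality.

For the second, we may assume that the liminf is finite and pass to a subsequence attaining it. Choose $R_i$ within $1/i$ of the infimum in (4). Then $\mathrm W(P,R_i)=O(1/\rho_i)$, so $R_i\to P$. Joint weak lower semicontinuity of KL gives
$$\mathrm{KL}(P\|Q)\le\liminf_i\mathrm{KL}(R_i\|Q_i)\le\lim_i\mathrm{UW}_{\rho_i}(P\|Q_i).$$

For the third, let $\mathcal L$ be the set of $\rho$-Lipschitz functions vanishing at a fixed point. It is convex, and compact in the supremum norm. Kantorovich duality, Sion's minimax theorem and the Gibbs variational formula give
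$$\begin{aligned}\mathrm{UW}_\rho(P\|Q)&=\inf_{R:\,\mathrm{KL}(R\|Q)<\infty}\ \max_{\varphi\in\mathcal L}\big\{\mathbb E_P\varphi-\mathbb E_R\varphi+\mathrm{KL}(R\|Q)\big\}\\&=\max_{\varphi\in\mathcal L}\big\{\mathbb E_P\varphi-\log\mathbb E_Qe^\varphi\big\}.\end{aligned}$$
Let $\mathcal N$ be a finite $\gamma/2$-net of $\mathcal L$. For observations $Y_1,\dots,Y_n$,
$$e^{n\mathrm{UW}_\rho(\hat Q_n\|Q)}\le e^{\gamma n}\sum_{\varphi\in\mathcal N}\prod_{i=1}^n\frac{e^{\varphi(Y_i)}}{\mathbb E_Qe^\varphi}.$$
Each product has expectation one, so $V=|\mathcal N|$ suffices. ∎

### A.2 Proof of Proposition 1

Fix a policy attaining $r$. For $T\ge3$, put $\ell=\log T-2\log\log T>0$ and $J=T^4$. Given an action $a$, assign to a $T$-round run of the policy the score
$$\xi=\ell\,\mathbf 1\{N_a(T)>T/2\}-1.$$

For each $a$ and each $n\in\{0,\dots,J(T+1)\}^K$, define a score $f$ as follows. Simulate $J$ successive runs with independent internal randomness, reading the observations of action $b$ in order from the $n_b$ available ones. If some supply is insufficient, set $f=-J$. Otherwise let $f$ be the sum of the $J$ scores. Finally, average over the internal randomness. This preserves the gain and does not increase exponential moments. Let $\mathcal C_T$ contain all these certificates.

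*Validity.* Before averaging, $f$ is at most the sum of the $J$ independent scores obtained with unlimited supplies. Hence $\mathbb E_Me^{sf}\le(\mathbb E_Me^{s\xi})^J$. If $\Delta_a(M)>0$, Markov's inequality gives
$$\mathbb E_Me^{s\xi}\le e^{-s}\Big(1+\Big(\frac T{\log^2T}\Big)^s\frac{2R_T(M)}{T\Delta_a(M)}\Big).$$
The second term in the parentheses tends to zero for $s<1$, by consistency. It also does so for $s=1$ when $r(M)<\infty$. The bound is therefore eventually below one.

*Efficiency.* Suppose $r(M)<\infty$, and let $a$ be the unique optimal action. Take $n_b=\lceil J\,\mathbb E_MN_b(T)\rceil+J$. By Chebyshev's inequality, some supply is insufficient with probability at most $K/T^2$. Consistency gives $\mathbb P_M(N_a(T)>T/2)\to1$. The gain is thus at least
$$J\big(\ell\,\mathbb P_M(N_a(T)>T/2)-1\big)-J\ell K/T^2=(1-o(1))J\log T.$$
Since $\sum_bn_b\Delta_b(M)\le JR_T(M)+O(J)$, the price is at most $r(M)+o(1)$. ∎

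### A.3 Proof of Proposition 2

By Lemma 1(1), $\Phi$ is Lipschitz. So $f$ is a continuous function of the observations, and its expectation is continuous in the instance. For $M'\in B$,
$$m\Phi(\hat M)\le\sum_bn_b\mathrm{UW}_\rho(\hat M_b\|M'_b).$$
Independence across actions and Lemma 1(3) give $\mathbb E_{M'}e^{m\Phi(\hat M)}\le V^Ke^{\varepsilon m}$, with $V$ as in (6). Hence $\mathbb E_{M'}e^f\le1$.

Now suppose $\eta$ separates $M$ from $B$. Increase its entries slightly to positive rationals, and choose a rational $\varepsilon\in(0,1/2)$, so that
$$\sum_{b\ne a}w_b\eta_b<(1-2\varepsilon)\zeta.$$
Set $\eta_a=\rho$. We claim that $\Phi(M)>1-\varepsilon$ for some integer $\rho$.

If not, there are $\rho_i\to\infty$ and $M^i\in B$ with
$$\rho_i\mathrm{UW}_{\rho_i}(M_a\|M_a^i)+\sum_{b\ne a}\eta_b\mathrm{UW}_{\rho_i}(M_b\|M_b^i)\le1-\varepsilon/2.$$
Since $B$ is compact, we may assume $M^i\to M'\in B$. Lemma 1(2) gives $\mathrm{KL}(M_a\|M'_a)=0$ and $\sum_{b\ne a}\eta_b\mathrm{KL}(M_b\|M'_b)<1$. This contradicts (1).

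Fix such a $\rho$ and let $m\to\infty$. Under $M$, the empirical distributions converge almost surely, so
$$g_\chi(M)/m\to\Phi(M)-\varepsilon>1-2\varepsilon.$$
Both inequalities in (7) follow for large $m$. ∎

### A.4 Proof of Theorem 1

Necessity is Proposition 1. For sufficiency, fix $M$. Constants may depend on $M$.

Generate the observations of each phase from a separate independent array, whether or not that phase is ever run. The phases are then independent, and their levels tend to infinity. Steps 1 and 2 of a phase take at most $4H^{10}$ rounds. Step 3 takes at most $H^{12}$ rounds and changes an evidence total by at most $H^{12}$. Both the length and the increment of phase $i$ are therefore $O(i^{1/4})$.

*Plays under rule 1.* Let $\Delta_b(M)>0$, and let $s$ be as in the validity condition. For every sufficiently late phase, conditioning on its first two steps shows that its increment $X$ to $S_b$ satisfies $\mathbb Ee^{sX}\le1$. From a fixed phase onward, $e^{sS_b}$ is thus a nonnegative supermartingale, and it is bounded before that phase. The maximal inequality gives
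$$\mathbb P_M\big(S_b\text{ ever reaches }\beta(t)\big)=O(e^{-s\beta(t)}).$$
Summing over $t\le T$, the regret from rule 1 is $O(T^{1-s})$ for every $s<1$. It is $O(1)$ if validity holds with $s=1$.

*Plays under rule 3.* Fix any accuracy. For large $j$, each coordinate of $\hat\Delta^{(j)}$ misses that accuracy with probability at most $1/12$. The median then misses it with probability at most
$$2^{2H+1}12^{-H-1}\le3^{-H}.\tag{9}$$
In particular, every sufficiently late phase votes for a suboptimal action with probability at most $1/(2K)$. After $i$ phases, the winner has at least $i/K$ votes. By Hoeffding's inequality, it is suboptimal with probability $O(e^{-\kappa i})$ for some $\kappa>0$. The regret from rule 3 is at most a constant times
$$\sum_{t\ge1}\ \sum_{i>\log^2t}e^{-\kappa i}<\infty.$$

*Exploration.* The number $\tau$ of phases started by time $T$ is at most $\log^2T+1$. Their total length is $O(\log^{5/2}T)$. Together with the previous two bounds, this proves consistency.

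Now suppose $r(M)<\infty$, and let $a$ be the optimal action. Fix $\varepsilon\in(0,1)$ and consider a phase of large level $j$. Let $G$ be the event that
$$|\hat g_\chi-g_\chi|\le1/H\ \text{ for all }\chi\in\mathcal C_j,\qquad|\hat\Delta_b-\Delta_b|\le\varepsilon\Delta_b\ \text{ for all }b\ne a.$$
Chebyshev's inequality and (9) give $\mathbb P(G^c)\le H^{-3}+K3^{-H}\le2H^{-3}$. On $G$, three facts hold.

- No certificate for a suboptimal action qualifies in step 3, since validity and Jensen's inequality make its gain nonpositive.
- Some certificate with price at most $r(M)+\varepsilon$ qualifies, since its gain is at least one.
- Every qualifying certificate has $g_\chi\ge1/3$ and $|\hat g_\chi-g_\chi|\le\varepsilon g_\chi$.

On $G$, the selected certificate $\chi$ is therefore for $a$ and satisfies
$$\sum_bn_b\Delta_b\le r'g_\chi,\qquad r'=(r(M)+\varepsilon)\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$

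Let $Z$ be the regret of the phase and $X$ its increment to $S_a$. Put $\gamma=\mathbb E[g_\chi\mathbf 1_G]\ge1/4$ and $D=\max_b\Delta_b$. Then
$$\mathbb EZ\le r'\gamma H^{11}+4DH^{10}+2DH^9,\qquad\mathbb EX\ge\gamma H^{11}-2H^9.$$
It follows that $\mathbb EZ_i\le(r'+\varepsilon)\mathbb EX_i$ for all sufficiently late phases $i$.

Count the last phase in full, even if it ends after time $T$. The event $\{\tau\ge i\}$ is independent of phase $i$, so
$$\mathbb E\sum_{i\le\tau}Z_i=\sum_i\mathbb P(\tau\ge i)\,\mathbb EZ_i\le O(1)+(r'+\varepsilon)\,\mathbb E\sum_{i\le\tau}X_i.$$
When the last phase started, $S_a$ was below $\beta(T)$. Hence $\sum_{i\le\tau}X_i\le\beta(T)+O(\sqrt{\log T})$. Rules 1 and 3 contribute $O(1)$ at this instance, so $\limsup_TR_T(M)/\log T\le r'+\varepsilon$. Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 2

By Proposition 2, validity holds with $s=1$ at every instance. The bounds in A.4 then give regret $O(\log^{5/2}T)$.

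Suppose $\bar c(M)<\zeta<\infty$. Proposition 2, with $B=\overline{\mathcal B}_a$ and $w_b=\Delta_b(M)$, gives a certificate of price below $\zeta$. It belongs to $\mathcal C_j$ for all large $j$. Thus $(\mathcal C_j)$ supports $\bar c$, and Theorem 1 applies. The lower bound follows from consistency. ∎

### A.6 Proof of Theorem 3

*Sufficiency.* Fix $j$ and a cell $(a,A,w)$. By Proposition 2, every $M\in A$ satisfies (7), with $\zeta=1+1/j$, for some certificate in $\mathcal U(a,B_{a,j})$. Gains are continuous, so (7) is an open condition on $M$. Since $A$ is compact, finitely many certificates serve all of $A$.

Let $\mathcal C_j$ be the union of these finite sets over the first $j$ cells. Each $M\in\mathcal B_a$ eventually lies in $B_{a,j}$, which gives validity. If $M\in A$ has optimal action $a$, then for large $j$ some certificate in $\mathcal C_j$ has price at most
$$(1+1/j)\max_{b\ne a}\Delta_b(M)/w_b.$$
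Efficiency follows from (8), and Theorem 1 applies.

*Necessity.* By Assumption 2, $\mathcal M\subseteq\bigcup_iU_i^K$ for increasing uniformly integrable families $U_i$. By the Dunford–Pettis theorem, their closures in $\mathcal P$ are also uniformly integrable, so we may take each $U_i$ to be closed.

Finite products of laws in $U_i$ again have uniformly integrable densities. On such a family, weak convergence implies convergence of the integrals of all bounded measurable functions. Consequently, for any policy,
$$M\mapsto\mathbb E_MN_b(T)\ \text{ is continuous on }U_i^K.\tag{10}$$

Take a policy attaining $r$ and fix $\alpha\in(0,1/2)$. For positive rational $w$, define
$$B_{a,i}=\{M'\in U_i^K:\ \mathbb E_{M'}N_a(T)\le T^\alpha\text{ for all }T\ge i\},$$
$$A_{a,w,i}=\Big\{M\in U_i^K:\ \sum_{b\ne a}w_b\mathbb E_MN_b(T)\le(1-2\alpha)\log T\text{ for all }T\ge i\Big\}.$$
These sets are closed by (10). The sets $B_{a,i}$ increase, and by consistency their union contains $\mathcal B_a$.

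We check that $(a,A_{a,w,i},w)$ is a cell. For $M\in A_{a,w,i}$, let $\eta$ be a limit point of the bounded sequence
$$\Big(\frac{\mathbb E_MN_b(T)}{(1-\alpha)\log T}\Big)_{b\ne a}.$$
Then $\sum_{b\ne a}w_b\eta_b<1$ and $\mathbb E_MN_a(T)/T\to1$. Let $M'\in\bigcup_jB_{a,j}$ satisfy $M'_a=M_a$. If all the divergences $\mathrm{KL}(M_b\|M'_b)$ are finite, (3) gives the inequality in (1). Increasing every $\eta_b$ slightly handles the infinite divergences and keeps $\sum_{b\ne a}w_b\eta_b\le1$.

Finally, let $r(M)<\zeta<\infty$, and let $a$ be the optimal action. If $w_b\le(1-2\alpha)\Delta_b(M)/\zeta$ for all $b\ne a$, then $M\in A_{a,w,i}$ for large $i$. Letting $w$ approach these bounds and $\zeta\downarrow r(M)$ shows that $r/(1-2\alpha)$ is covered. ∎

### A.7 Proof of Corollary 1

Let $M^i\in\mathcal B_a$ converge to $M'$ with $M'_a=M_a$. Along a subsequence, a fixed $b\ne a$ satisfies $\mu(M_b^i)>\mu(M_a^i)$. Closedness gives $\mu(M_a^i)\to\mu^*$. It also shows that either $M'_b(\mathbb R)=0$, or $M'_b\in\mathcal D$ and $\mu(M'_b)\ge\mu^*$. In both cases,
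$$\mathrm{KL}(M_b\|M'_b)\ge\bar{\mathcal K}(M_b,\mu^*).$$
So any $\eta$ with $\eta_b>1/\bar{\mathcal K}(M_b,\mu^*)$ for all $b\ne a$ separates $M$ from $\overline{\mathcal B}_a$. Theorem 2 gives the bound.

For case 1, note that $\mathcal K(\nu,x')\le\bar{\mathcal K}(\nu,x)\le\mathcal K(\nu,x)$ whenever $x'<x$. A monotone function has only countably many jumps.

For the other cases, let $\nu'\in\mathcal D$ have mean $\mu^*$ and satisfy $\mathrm{KL}(M_b\|\nu')<\infty$. In case 2, mixing $\nu'$ with weight $t$ on a law of larger mean increases the divergence by at most $-\log(1-t)$. In case 3, $\nu'$ is not a point mass, because $M_b\ll\nu'$ has a smaller mean. For small $t>0$, its tilt by $e^{ty}$ is log-concave and has a strictly larger mean. The tilt changes the divergence by $\log\mathbb E_{\nu'}e^{tY}-t\mu(M_b)$. Letting $t\downarrow0$ gives $\bar{\mathcal K}=\mathcal K$ in both cases.

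We also verify that the listed classes are closed. This is immediate on $[0,1]$. For the moment and sub-Gaussian classes, a limit with mass on $\mathbb R$ forces the means to be bounded. The rewards are then uniformly integrable, and the defining inequalities pass to the limit by Fatou's lemma. A log-concave density with variance $v$ is at most $v^{-1/2}$, so a limit with mass on $\mathbb R$ forces bounded variances and hence bounded means. The means then converge, and log-concavity is preserved under weak limits. ∎

### A.8 Proof of Corollary 2

The unique root $x$ of $\mathbb E\arctan(Y-x)=0$ is translation equivariant and is consistently estimated by its empirical version. Differences of these roots equal differences of the $\theta_b$. The gaps are therefore well defined, and Assumption 1 holds.

Let $M^i\in\mathcal B_a$ converge to $M'$ with $M'_a=M_a$. Since $\Theta$ contains the constants, we can represent $M^i$ by a noise law $F^i$ and a parameter $\theta+u^i$, where $u^i\in\Theta$ and $u_a^i=0$. Then $F^i\to F$ weakly on $\mathbb R$. Pass to a subsequence with $u^i\to u\in[-\infty,\infty]^K$.

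Let $\eta$ be feasible for $c_F(\theta)$. We may take all its entries positive, at an arbitrarily small extra cost. If some $u_b$ is infinite, then $M'_b$ is a point mass at infinity and the inequality in (1) holds.

Otherwise, $u\in\Theta$, $M'_b=F_{\theta_b+u_b}$ for all $b$, and $u_b\ge\Delta_b>0$ for some $b\ne a$. For every $t>0$, the vector $(1+t)u$ appears among the constraints defining $c_F(\theta)$. Letting $t\downarrow0$ and using continuity of $\kappa_F$ gives $\sum_{b\ne a}\eta_b\kappa_F(u_b)\ge1$.

Thus $\bar c(M)\le c_F(\theta)$. Restricting the alternatives to those with noise law $F$ gives $c(M)\ge c_F(\theta)$. The claim follows from Theorem 2. ∎

### A.9 Proof of Proposition 3

If action 1 is optimal, every alternative has infinite divergence on action 2. If action 2 is optimal, no alternative shares its law. Hence $c\equiv0$.

Fix a consistent policy, and identify an instance with the density of action 2. Let $U$ be the weakly compact set of all densities bounded by $4$. Let $O\subseteq U$ be the nonempty open subset on which the mean exceeds $1/2$ and $I=[0,1/4]$ has mass greater than $1/10$.

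The densities with values in $\{0,4\}$ are dense in $U$: on each interval of a fine partition, place its mass at height $4$. They also form a $G_\delta$ set, because they are exactly the points at which the lower semicontinuous function $\int h^2$ attains its maximum value $4$.

Those in $O$ belong to the model and have optimal action 2. By consistency, they are covered by the sets
$$E_i=\{h\in U:\ \mathbb E_hN_1(T)\le\sqrt T\text{ for all }T\ge i\},$$
which are closed by (10). By Baire's theorem, some $E_i$ contains a nonempty open subset of $O$. Mixing a member of this subset slightly with the uniform density gives a strictly positive $h'\in E_i\cap O$. Put
$$h=\frac9{10}\,\frac{h'\mathbf 1_I}{\int_Ih'}+\frac1{10}\,h'.$$
Then $0<h\le10h'\le40$, and the mean of $h$ is at most $13/40$. So $h$ belongs to the model, its gap is at least $7/40$, and $\mathrm{KL}(h\|h')\le\log10$.

Inequality (3) applies even though $h'$ is outside the model. Consistency gives $\mathbb E_hN_1(T)/T\to1$, and therefore
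$$\liminf_{T\to\infty}\frac{R_T(h)}{\log T}\ge\frac7{40}\cdot\frac1{2\log10}>\frac1{30}.\qquad∎$$
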